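# Projection Learning from Almost Linearly Many Random Examples in Every Fourier Model

Claude

*Autonomous unpublished manuscript*

## Abstract

How many randomly drawn examples does projection learning need before its generalization error is nearly the smallest possible? For a model spanned by μ arbitrary Fourier modes, the known bound has order μ log μ. We prove that Cμ(log log μ)³ independent uniform examples suffice, where C depends neither on the frequencies nor on the number of input variables. The bound is on the full expected squared error, with no regularization, truncation, or selection of examples. We also prove that (1+ε)μ examples suffice for a bounded logarithmic error, for every frequency set and every ε > 0. Both statements fail for general bounded orthonormal systems.

## Keywords

Generalization capability; Projection learning; Random sampling; Least squares; Turán–Nazarov inequality

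## Nomenclature

| Symbol | Meaning |
|---|---|
| $L$ | number of input variables |
| $\Lambda,\ \mu$ | frequency set and its size |
| $H,\ P$ | model and orthogonal projection onto it |
| $\psi_x$ | sampling function at $x$ |
| $A_m,\ f_m$ | sampling operator and learning result for $m$ examples |
| $\Pi_\alpha$ | uniform Poisson process with $\alpha\mu$ points on average |
| $G_\omega$ | normalized Gram operator of a finite set $\omega$ |
| $E$ | expectation |
| $C,\ C_0,\ C_1,\dots$ | absolute constants; $C$ may change from line to line |

## 1 Introduction

An incremental learner improves its result by receiving further examples. Sugiyama and Ogawa (2001) showed that projection learning (Ogawa, 1987) can be carried out in this way with no loss relative to batch learning. In their simulations, a few random examples per basis function already gave good generalization. Their theorem does not explain this: it gives the best unbiased linear result for the inputs received, but does not say when random inputs are good enough.

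The standard answer for a model of μ Fourier modes is that order μ log μ inputs suffice (Gröchenig *et al.*, 2007; Cohen *et al.*, 2013; Cohen & Migliorati, 2017). The logarithm can be removed by choosing dependent inputs (Chen & Price, 2019; Dolbeault & Cohen, 2022; Dolbeault & Chkifa, 2023), which a passive learner cannot do. Krieg and Ullrich (2026) survey these results. Linear bounds for independent inputs hold under small-ball assumptions (Mourtada, 2022), but Fourier models do not satisfy these uniformly in μ.

The difficulty is that, below μ log μ examples, the Gram matrix can have very small eigenvalues. For consecutive frequencies, simulations by Nordio *et al.* (2007) suggest that these follow a power law. Tucci and Whiting (2012) studied spectral moments for general frequency sequences. Xu and Shen (2026) emphasized that stability with high probability does not by itself give a finite expected error. To our knowledge, no bound $o(\mu\log\mu)$ was known for the expected error with an arbitrary frequency set.

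In this paper, the factor log μ is reduced to (log log μ)³ for all frequency sets. For a logarithmic error criterion, it is reduced to 1+ε. Section 2 formulates the problem, Section 3 states the results, and Section 4 proves them from lemmas established in the Appendix. Section 5 gives examples that delimit the results.

## 2 Formulation of learning from random inputs

Give the torus $\mathbb T^L$ its uniform probability measure. We write $|F|$ for the measure of a set and $\|\cdot\|_F$ for the norm of $L^2(F)$, omitting $F$ when it is the whole torus.

Let $\Lambda\subset\mathbb Z^L$ have μ elements, and let $H$ be spanned by $e_k(x)=e^{ik\cdot x}$, $k\in\Lambda$. The sampling function $\psi_x\in H$ satisfies $p(x)=\langle p,\psi_x\rangle$ for $p\in H$, and $\|\psi_x\|^2=\mu$.

The examples are $y_i=f(x_i)+n_i$, where the $x_i$ are independent and uniform. The noise is independent of the inputs, with mean zero and correlation matrix $\sigma^2I$. For $m\ge\mu$, the operator $A_mp=(p(x_i))_{i\le m}$ is almost surely injective on $H$. Projection learning then takes the following form.

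**Definition 1 (Projection learning)** *The learning result is $f_m=(A_m^*A_m)^{-1}A_m^*(y_i)_{i\le m}$.*

Put $v_m(x)=\langle(A_m^*A_m)^{-1}\psi_x,\psi_x\rangle$. For $f\in H$,

$$E\|f_m-f\|^2=\sigma^2E\int v_m=\sigma^2E\operatorname{tr}(A_m^*A_m)^{-1}.\tag{1}$$

Since $\operatorname{tr}A_m^*A_m=m\mu$, the last trace is at least $\mu/m$ however the inputs are placed.

We use two incremental relations. *Adding an example* multiplies $\det A_m^*A_m$ by $1+v_m(x_{m+1})$. The update of Sugiyama and Ogawa (2001) reduces here to recursive least squares:

$$f_{m+1}=f_m+\frac{y_{m+1}-f_m(x_{m+1})}{1+v_m(x_{m+1})}(A_m^*A_m)^{-1}\psi_{x_{m+1}}.\tag{2}$$

To describe *adding a frequency* $k\notin\Lambda$ when $m>\mu$, let $z_k\in H$ be the result of learning $e_k$ without noise. Put $r_k=e_k-z_k$ and $\rho_k=\sum_i|r_k(x_i)|^2\le m$. By Gram–Schmidt orthogonalization on the inputs, the determinant is multiplied by $\rho_k$, and

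$$v_m\ \text{ becomes }\ v_m+|r_k|^2/\rho_k.\tag{3}$$

## 3 Number of examples for optimal generalization

### 3.1 Mean squared error

**Theorem 1** *There is an absolute constant $C$ such that, for every $L$, every $\Lambda\subset\mathbb Z^L$ of size $\mu\ge16$, and every $m\ge C\mu(\log\log\mu)^3$,*

$$\frac\mu m\le E\operatorname{tr}(A_m^*A_m)^{-1}\le\frac\mu m\Big(1+\frac{3\mu}m\Big).$$

Thus random inputs are within a factor $1+3\mu/m$ of the best possible inputs. Because the theorem holds for every frequency set, it also gives a guarantee for targets outside the model.

**Corollary 1** *Under the same hypotheses with a larger $C$, there is a set $\Lambda'\supset\Lambda$ of size at most $2\mu$, depending only on $\Lambda$ and $m$, for which projection learning satisfies*

$$E\|f_m-f\|^2\le\Big(1+\frac{12\mu}m\Big)\|f-Pf\|^2+\frac{3\sigma^2\mu}m\qquad\text{for all }f\in L^2.$$

Here $P$ is still the projection onto the original model.

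### 3.2 Logarithmic error

**Theorem 2** *For every $L$, every $\Lambda$, and every $m=(1+\varepsilon)\mu$ with $\mu<m\le2\mu$,*

$$\frac1\mu E\log\det\frac{A_m^*A_m}{m}\ge-3\log\frac{125}\varepsilon.\tag{4}$$

*If also $m\ge\mu+2$, then for every $f\in L^2$ for which the denominator is positive,*

$$E\int\log\Big(1+\frac{|f_m-f|^2}{\sigma^2+\|f-Pf\|^2}\Big)\le\frac C\varepsilon\log\frac2\varepsilon.\tag{5}$$

No placement of the inputs makes the normalized determinant in eq.(4) exceed one.

### 3.3 Known inequalities

**Proposition 1** *(Nazarov, 1994, 2000) There is an absolute $C_0\ge1$ such that every trigonometric polynomial $p$ on $\mathbb T$ with at most μ terms satisfies*

$$\|p\|\le(C_0/|F|)^{\mu}\sup_F|p|\quad\text{if }|F|>0,\tag{6}$$

$$\|p\|\le e^{C_0\mu|S|}\|p\|_{S^c}\quad\text{if }|S|\le1/2.\tag{7}$$

**Proposition 2** *(Tropp, 2012) Consider a sum of independent non-negative $\mu\times\mu$ matrices, each of norm at most $R$. If the sum has mean $aI$, the expected number of its eigenvalues not exceeding $a/2$ is at most $\mu e^{-a/(8R)}$.*

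This follows from Tropp's bound $E\operatorname{tr}e^{-\theta\Sigma/R}\le\mu e^{-(1-e^{-\theta})a/R}$ for the sum $\Sigma$, at $\theta=\log2$. It extends to sums over a Poisson process by binomial approximation.

**Proposition 3** *(Harris inequality; Last & Penrose, 2017) Two square-integrable increasing functions of a Poisson process have non-negative covariance.*

## 4 Proofs of Theorem 1 and Theorem 2

It suffices to prove Theorem 1 and eq.(4) for $L=1$. Indeed, replace each $k$ by $k\cdot(1,q,\dots,q^{L-1})$. Any fixed mixed moment of the vector $(e_k(x))_{k\in\Lambda}$ is unchanged for large $q$, so the new vectors converge in law to the original one. The functions $\operatorname{tr}(A_m^*A_m)^{-1}$ and $-\log\det(A_m^*A_m/m)$ are non-negative and lower semicontinuous. Upper bounds on their expectations therefore pass to the limit. All lemmas below assume $L=1$.

For a finite set ω and a positive definite operator $Q$ on $H$, define

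$$\langle G_\omega p,p\rangle=\frac1\mu\sum_{x\in\omega}|p(x)|^2,\qquad v_Q(x)=\max_{p\in H\setminus\{0\}}\frac{|p(x)|^2}{\mu\langle Qp,p\rangle}=\frac{\langle Q^{-1}\psi_x,\psi_x\rangle}\mu.$$

Let $N(\alpha,\lambda)$ be the expected fraction of eigenvalues of $G_{\Pi_\alpha}$ that are at most λ. It is nonincreasing in α.

The first lemma extends eq.(7) to allow a second exceptional set $B$, whose measure may be much larger than $1/\mu$.

**Lemma 1** *Let $2\le M\le\mu/2$. Every measurable set $B$ determines a set $\tilde B$, by a rule commuting with translations, such that $|\tilde B|\le e^{C_1M\log M}|B|$ and the following holds. If $p\in H$ and a set $S$ satisfy*

$$\|p\|\le1,\qquad\mu|S|\le M,\qquad\|p\|_{(B\cup S)^c}\le e^{-C_1M},$$

*then $|p(x)|^2\le e^{-2M}\mu$ for all $x\notin\tilde B$.*

**Lemma 2** *Suppose $v_Q\le t$ on $F$, and let $\kappa>0$. With probability at least $1-\mu e^{-\kappa/8}$,*

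$$\|p\|_F^2\le\langle(2G_{\Pi_1}+\kappa tQ)p,p\rangle\qquad\text{for all }p\in H.$$

A family of finite sets is *decreasing* if it is closed under deleting points. The next lemma says that such a family, unless it is very unlikely, contains a sample that controls $H$ on nearly as large a region as a typical sample does.

**Lemma 3** *Let $\mu\ge16$, $1\le\delta\le\alpha$, $h,t\ge1$, and $\lambda>0$. Let $\mathcal F$ be decreasing, with $\Pr(\Pi_{\alpha+3\delta}\in\mathcal F)\ge e^{-h}$. Put $B=\{v_{G_{\Pi_\alpha}+\lambda I}>t\}$. With probability at least $3/4$ over $\Pi_\alpha$, there exist $\omega\in\mathcal F$ and a set $S$ with $\mu|S|\le C_2h\alpha/\delta^2$ such that*

$$\|p\|^2_{(B\cup S)^c}\le(C_2h\alpha\log\mu)^3\,t\,\langle(G_\omega+\lambda I)p,p\rangle\qquad\text{for all }p\in H.$$

Together these lemmas give an induction on scales, in the spirit of Fröhlich and Spencer (1983).

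**Lemma 4** *There are absolute constants $b\ge8$ and $\mu_0$ with the following property. Let $\mu\ge\mu_0$, $\ell=\log\log\mu$, and $\delta=b\ell^2$. If $b\ell^3\le\alpha\le10b\ell^3$, $\ell^3\le h\le2\log\mu$, and $0<\lambda\le1$, then*

$$N(\alpha,\lambda)\le e^{-h}\quad\Longrightarrow\quad N(\alpha+4\delta,\lambda e^{-h/100})\le e^{-2h}.$$

**Lemma 5** *If $m\ge41\mu$, then $\Pr\big(\lambda_{\min}(A_m^*A_m/\mu)\le\lambda\big)\le C_3^\mu\lambda^{20}$ for all $\lambda>0$.*

For Theorem 2, order the frequencies increasingly. For $m\ge j$, let $D(j,m)=E\log\det A_m^*A_m$ for the model with the first $j$ frequencies, with $D(0,m)=0$. Put $g(j,m)=D(j,m+1)-D(j,m)$. This equals $E\int\log(1+v_m)$ for that model, so it is non-negative and nonincreasing in $m$.

**Lemma 6** *We have $0\le D(j,m)\le j\log m$. For $j<\mu$ and $m>j$,*

$$D(j+1,m+1)-D(j,m)\ge-\log\big(g(j+1,m)-g(j,m)\big).$$

**(Proof of Theorem 1)** First let μ exceed a sufficiently large absolute constant. With the notation of Lemma 4, put

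$$\bar\alpha=10b\ell^3,\qquad\gamma=C_2\bar\alpha/\delta^2=10C_2/(b\ell).\tag{8}$$

Note that $\gamma\to0$ as $\mu\to\infty$. We claim that

$$N(\bar\alpha,\lambda)\le\lambda^{10}\qquad\text{for }\lambda\ge e^{-\mu/(20\gamma)}.\tag{9}$$

Set $h_j=2^j\ell^3$, $\lambda_j=e^{-h_j/100}$, and $\alpha_j=b\ell^3+4\delta j$. Let $J$ be the first index with $h_J\ge2\log\mu$. Then $J\le2\ell$, $h_J<4\log\mu$, and $\alpha_J+3\delta\le\bar\alpha$.

Proposition 2 gives $N(\alpha_0,1)\le e^{-h_0}$. Lemma 4 then gives $N(\alpha_j,\lambda_j)\le e^{-h_j}$ for all $j\le J$. Since $e^{-h_j}=\lambda_{j+1}^{50}$ and $e^{-h_J}\le\mu^{-2}$, monotonicity proves eq.(9) for $\lambda\ge\mu^{-1/5}$.

In the remaining range, write $\lambda=e^{-h/10}$, where $2\log\mu\le h\le\mu/(2\gamma)$. Let $\mathcal F=\{\omega:\lambda_{\min}(G_\omega)\le\lambda\}$, and suppose that $\Pr(\Pi_{\alpha_J+3\delta}\in\mathcal F)\ge e^{-h}$.

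Apply Lemma 3 with $\alpha=\alpha_J$ and $t=1/\lambda_J\le e^{h/50}$. With probability at least $1-1/\mu$, all eigenvalues of $G_{\Pi_{\alpha_J}}$ exceed $\lambda_J$, and then $B$ is empty. We therefore obtain a unit vector $p$ and a set $S$ with $\mu|S|\le\gamma h$ such that

$$\|p\|_{S^c}^2\le2(C_2h\bar\alpha\log\mu)^3e^{h/50-h/10}\le e^{-h/20}.$$

But eq.(7) gives $\|p\|^2_{S^c}\ge e^{-2C_0\gamma h}$, a contradiction. Hence $\mathcal F$ has probability less than $e^{-h}=\lambda^{10}$, and eq.(9) follows.

Now let $\alpha=m/\mu\ge2\bar\alpha$, and let ν be the mean eigenvalue distribution of $A_m^*A_m/\mu$. The process $\Pi_{\bar\alpha}$ has at most $m$ points with probability at least $1/2$, so $\nu[0,\lambda]\le2N(\bar\alpha,\lambda)$. Using Lemma 5 below the range of eq.(9), we get $\nu[0,\lambda]\le2\lambda^{10}$ for all λ. Consequently,

$$\int\lambda^{-2}\,d\nu\le C_4.$$

For the bounded range of μ excluded so far, Lemma 5 alone gives this bound after increasing $C_4$.

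The operator $A_m^*A_m/\mu$ is a sum of $m$ independent rank-one projections, each with mean $I/\mu$. Thus ν has mean α and variance at most α, and Proposition 2 gives $\nu[0,\alpha/2]\le e^{-\alpha/8}$. Integrate the identity

$$\frac1\lambda=\frac1\alpha-\frac{\lambda-\alpha}{\alpha^2}+\frac{(\lambda-\alpha)^2}{\alpha^2\lambda}.$$

Its last term is at most $2(\lambda-\alpha)^2/\alpha^3$ for $\lambda\ge\alpha/2$, and at most $1/\lambda$ otherwise. By the Cauchy–Schwarz inequality,

$$E\operatorname{tr}(A_m^*A_m)^{-1}=\int\frac{d\nu}\lambda\le\frac1\alpha+\frac2{\alpha^2}+\sqrt{C_4}\,e^{-\alpha/16}\le\frac1\alpha+\frac3{\alpha^2}$$

when the constant in the theorem is large enough. ■

**(Proof of Corollary 1)** For a frequency set $\Lambda'$ of size between μ and $2\mu$, put $\Phi(\Lambda')=mE\operatorname{tr}(A_m^*A_m)^{-1}-\#\Lambda'$. Theorem 1 gives $0\le\Phi\le12\mu^2/m$.

Since $\|r_k\|^2=1+\|z_k\|^2$ and $\rho_k\le m$, eq.(3) shows that adding $k$ increases Φ by at least $E\|z_k\|^2$. Starting from Λ, add a frequency whenever this quantity exceeds $12\mu/m$. The process stops after fewer than μ additions. For the final set, $E\|z_k\|^2\le12\mu/m$ for all $k\notin\Lambda'$.

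Shifting all inputs by θ preserves their law and multiplies $\langle z_k,z_{k'}\rangle$ by $e_{k-k'}(\theta)$. Hence $E\langle z_k,z_{k'}\rangle=0$ for $k\ne k'$. The noiseless fit of a function $r$ orthogonal to the enlarged model therefore has expected squared norm at most $(12\mu/m)\|r\|^2$. This holds first for trigonometric polynomials, and then for $r\in L^2$ by Fatou's lemma.

Apply this to the component of $f$ orthogonal to the enlarged model, whose norm is at most $\|f-Pf\|$. By Theorem 1, the noise adds at most $3\sigma^2\mu/m$. ■

**(Proof of Theorem 2)** Define

$$W(s)=\max_{j\le\mu}\big[j\log(j+s)-D(j,j+s)\big],\qquad g^j_s=g(j,j+s).$$

Let $1\le s\le\mu/4$. Monotonicity of $g$ gives, for every $j\le\mu$,

$$g^j_{2s}\le\frac{D(j,j+2s)-D(j,j+s)}s\le1+\frac{W(s)}s=:g^*.$$

Fix $1\le J\le\mu$. Summing Lemma 6 along a diagonal gives, for $2s<i\le4s$,

$$D(J,J+4s)\ge D(J,J+i)\ge-\sum_{j<J}\log\big(g^{j+1}_{i-1}-g^j_i\big).$$

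The arguments of these logarithms telescope:

$$\sum_{i=2s+1}^{4s}\sum_{j<J}\big(g^{j+1}_{i-1}-g^j_i\big)=\sum_{i=2s+1}^{4s}g^J_{i-1}+\sum_{j<J}\big(g^j_{2s}-g^j_{4s}\big)\le(2s+J)g^*.$$

Averaging over $i$ and using Jensen's inequality, we obtain

$$J\log(J+4s)-D(J,J+4s)\le J\log\frac{(J+4s)(J+2s)g^*}{2Js}\le J\log\frac{3\mu^2(\mu+W(s))}{Js^2}.$$

The last expression increases in $J$ for $J\le\mu$. Therefore

$$\frac{W(4s)}\mu\le\log\Big[\frac{3\mu^2}{s^2}\Big(1+\frac{W(s)}\mu\Big)\Big].$$

Starting from $W(1)\le\mu\log(\mu+1)$ and using $1+3\log x\le3x$, induction gives $W(s)\le3\mu\log(24\mu/s)$ for all powers of four $s\le\mu$. Take the largest such $s\le m-\mu$. Since $D(\mu,m)\ge D(\mu,\mu+s)$ and $m\le2\mu$, the left side of eq.(4) is at least $-3\log(96/\varepsilon)-\log2$. This proves eq.(4).

Now let $L$ be arbitrary. Apply eq.(4) at $m'=\mu+\lfloor(m-\mu)/2\rfloor$ to get

$$E\int\log(1+v_m)\le\frac{D(\mu,m)-D(\mu,m')}{m-m'}\le\frac C\varepsilon\log\frac2\varepsilon.\tag{10}$$

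We finish with the leave-one-out argument of Forster and Warmuth (2002). Without noise, eq.(2) shows that

$$(f-f_{m+1})(x_{m+1})=\frac{(f-f_m)(x_{m+1})}{1+v_m(x_{m+1})}.$$

By exchangeability, the mean square of the left side is the expected average training error of $f_{m+1}$. This is at most $\|f-Pf\|^2$. Noise adds variance $\sigma^2v_m(x)$ to $f_m(x)$. Hence, with $\beta=\sigma^2+\|f-Pf\|^2$,

$$E\int\frac{|f_m-f|^2}{\beta(1+v_m)^2}\le1.$$

The left side of eq.(5) is therefore at most $\log2+2E\int\log(1+v_m)$, and eq.(10) completes the proof. ■

## 5 Examples

**Walsh functions.** The first $\mu=2^j$ Walsh functions are orthonormal and have modulus one, like the $e_k$. They span the step functions on μ cells. If $m\le\frac12\mu\log\mu$, some cell is empty with probability tending to one, and $A_m^*A_m$ is singular. Thus neither theorem follows from boundedness and orthonormality alone.

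**Consecutive frequencies.** Let $\Lambda=\{1,\dots,\mu\}$. If $\mu\le m=o(\mu\log\mu)$, the largest gap between inputs is much longer than $1/\mu$. A Dirichlet kernel centered in that gap is small on the inputs. Theorem 1 therefore covers a regime in which the Gram matrix is ill conditioned.

For the same model at $m=\mu$, the left side of eq.(4) equals $-\log\mu$ (Tucci & Whiting, 2012). Some oversampling is thus necessary in Theorem 2.

## 6 Conclusion

In every Fourier model, projection learning attains nearly the optimal mean squared error from Cμ(log log μ)³ random examples, and a bounded logarithmic error from (1+ε)μ examples. We have not proved that Cμ examples suffice for the mean squared error, nor that the enlargement of the model in Corollary 1 can be avoided. The constants were not optimized, so the improvement over μ log μ in Theorem 1 is asymptotic.

## Appendix

### A Proof of Lemma 1

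If $|B|=0$, take $\tilde B=\emptyset$ and use eq.(7). Otherwise put $B_0=B$ and

$$B_j=B_{j-1}\cup\bigcup_{i<j}\big\{x:\|\psi_x\|_{B_i}^2>16^{i-j}\mu\big\}.$$

Since $\int\|\psi_x\|_{B_i}^2\,dx=\mu|B_i|$, Markov's inequality and induction give $|B_j|\le64^j|B|$. The function $x\mapsto\|\psi_x\|_B$ is continuous and positive, so $B_j=\mathbb T$ for large $j$.

Put $S_0=B$. For $j\ge1$, put $S_j=S\cap(B_j\setminus B_{j-1})$ and $M_j=\mu|S_j|$, so that $\sum M_j\le M$. Bounding operator norms by Hilbert–Schmidt norms gives

$$\|1_{S_j}P\|\le\sqrt{M_j},\qquad\|1_{S_j}P1_{S_k}\|\le4^{k+1-j}\sqrt{M_j}\quad(0\le k<j).\tag{11}$$

Write $p=p_*+\sum_{j\ge0}p_j$, where $p_j=1_{S_j}p$, and let $a_j=\|p_j\|$. Let $w=\lceil C_5M\rceil$, with $C_5\ge3$ so large that

$$2^{-w}<e^{-(C_0+2)M}/(8M).$$

For large $C_1$, the hypothesis gives $\|p_*\|\le2^{-w}$. Define integers

$$u_j=\max\Big\{-w,\ \max_k\big(\lceil\log_2a_k\rceil-|j-k|\big)\Big\}\qquad(j\ge0).$$

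Then $-w\le u_j\le0$, $|u_{j+1}-u_j|\le1$, $a_k\le2^{u_j+|j-k|}$, and $u_j=-w$ for large $j$. Call $j$ a *peak* if $u_j=\lceil\log_2a_j\rceil$. If $j$ is not a peak and $u_j>-w$, then one of its neighbors has value $u_j+1$.

*There are at most $CM$ peaks.* Let $j\ge1$ be a peak. From $p_j=1_{S_j}Pp$ and eq.(11),

$$2^{u_j-1}<a_j\le6\cdot2^{u_j}\sum_{i\ge0}2^{-i}\sqrt{M_{j+i}}.$$

The Cauchy–Schwarz inequality gives $\sum_{i\ge0}2^{-i}M_{j+i}\ge1/288$. Summing over the peaks proves the claim.

*Cutting $p$ between two shells.* Let $q_j=\sum_{i>j}p_i$ and $P^\perp=I-P$. Since $P^\perp p=0$ and the pieces have disjoint supports,

$$\|P^\perp q_j\|^2=\sum_{k\le j<i}\langle Pp_k,p_i\rangle-\langle p_*,P^\perp q_j\rangle.$$

By eq.(11), the sum has modulus at most $8\sqrt M\,4^{u_j}$. Hence

$$\|P^\perp q_j\|\le4M\,2^{u_j}.\tag{12}$$

If a function $q$ is supported on a set of measure $M'/\mu\le1/2$, then $Pq=-P^\perp q$ off that set. Applying eq.(7) to $Pq$ gives

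$$\|q\|\le2e^{C_0M'}\|P^\perp q\|.\tag{13}$$

*There are at most $CM\log M$ hills.* A *hill* is a pair $(y,\mathcal I)$, where $y$ is an integer in $(-w,0]$ and $\mathcal I$ is a maximal interval of indices on which $u_j\ge y$. At most $w$ hills contain the index 0.

Any other hill has $\mathcal I=(i,j]$ with $u_i,u_j\le y$. An index $k$ maximizing $u$ on $\mathcal I$ is a peak, and $2^{u_k-1}<\|q_i-q_j\|$. By eqs.(12) and (13), the height $T=u_k-y+1$ satisfies

$$T\le C_6\Big(\log M+\sum_{l\in\mathcal I}M_l\Big).$$

Each peak is the top of at most $2C_6\log M$ hills with $T\le2C_6\log M$. Every remaining hill satisfies

$$1\le\frac{2C_6}T\sum_{l\in\mathcal I}M_l\le2C_6\sum_{l\in\mathcal I}\frac{M_l}{u_l-y+1}.$$

An index belongs to at most one hill at each level. Summing this inequality therefore bounds the number of remaining hills by $2C_6M(1+\log w)$. The claim follows.

*Conclusion.* Suppose $\|q_J\|>e^{-2M}$. For $j\le J$ we have $\|q_j\|\ge\|q_J\|$, so eqs.(12) and (13) force $u_j>-w$. Every such index is a peak or is adjacent to a hill. Each hill has at most two adjacent indices, so $J\le CM\log M$.

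Thus $\|q_J\|\le e^{-2M}$ for $J=\lceil C_7M\log M\rceil$, with $C_7$ absolute. Put $\tilde B=B_{J+\lceil2M\rceil}$, which has the required measure for large $C_1$. For $x\notin\tilde B$,

$$|p(x)|\le\|\psi_x\|_{B_J}+\sqrt\mu\,\big(\|q_J\|+\|p_*\|\big)\le3e^{-2M}\sqrt\mu\le e^{-M}\sqrt\mu.\qquad■$$

### B Proof of Lemma 2

Let $T$ be the operator on $H$ with $\langle Tp,p\rangle=\|p\|_F^2$, and put $V=T+\kappa tQ$. The operator

$$V^{-1/2}(G_{\Pi_1\cap F}+\kappa tQ)V^{-1/2}$$

has mean $I$. Each random point contributes a term of norm at most $1/\kappa$, and the deterministic term can be divided into pieces of at most that norm. By Proposition 2, $G_{\Pi_1\cap F}+\kappa tQ\succeq V/2$ with the stated probability. Rearranging gives the lemma. ■

### C Proof of Lemma 3

*Deleting few points.* Let $Y,Z$ be independent copies of $\Pi_\delta$, and put

$$\mathcal F'=\{\omega_0:\Pr(\omega_0\cup Y\cup Z\in\mathcal F)\ge e^{-h}/2\}.$$

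This family is decreasing, and $\Pr(\Pi_{\alpha+\delta}\in\mathcal F')\ge e^{-h}/2$. Let $d(\omega)$ be the least number of deletions that put ω in $\mathcal F'$. Both $d(\omega)$ and $\#\omega-d(\omega)$ are increasing. Following Grimmett and Piza (1997), Proposition 3 gives

$$a\frac{\partial}{\partial a}\Pr(\Pi_a\in\mathcal F')=\operatorname{Cov}(\#\Pi_a,1_{\mathcal F'})\le\operatorname{Cov}(d,1_{\mathcal F'})=-Ed(\Pi_a)\,\Pr(\Pi_a\in\mathcal F').$$

Integrating over $[\alpha,\alpha+\delta]$ gives

$$Ed(\Pi_\alpha)\le\frac{h+\log2}{\log(1+\delta/\alpha)}\le\frac{3h\alpha}\delta.$$

With probability at least $3/4$, we can therefore delete a set $R$ of at most $r=\lceil12h\alpha/\delta\rceil$ points from $\Pi_\alpha$ to obtain $\omega_0\in\mathcal F'$. Fix such a realization.

Put $Q=G_{\omega_0}+\lambda I$, and let $H_0$ be spanned by $Q^{-1}\psi_x$, $x\in R$. Decompose $p=p'+p''$, with $p'\in H_0$ and $p''$ orthogonal to $H_0$ for the form $\langle Q\cdot,\cdot\rangle$. Then $p''$ vanishes on $R$, so the definition of $B$ gives

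$$|p''(x)|^2\le\mu t\langle Qp'',p''\rangle\le\mu t\langle Qp,p\rangle\qquad(x\notin B).\tag{14}$$

*Controlling the component in $H_0$.* Consider the evaluation functionals on $H_0$ at the points of $Y\setminus B$. Among them choose a basis of their span with maximal volume, breaking ties by a fixed order. Let $Y^\circ$ be the chosen points, of which there are at most $r$. By Cramer's rule, every $x\in Y\setminus B$ satisfies

$$|p'(x)|\le\sum_{z\in Y^\circ}|p'(z)|\qquad\text{for all }p'\in H_0.\tag{15}$$

Let $S$ be the set of all $x\notin B$ where eq.(15) fails. Then $Y$ misses $S$, and deleting points outside $Y^\circ$ does not change $S$.

We now use the stable compression argument of Bousquet *et al.* (2020). Color the points of $Y$ independently with $2r$ colors. Some set of $r$ colors contains $Y^\circ$ and so determines $S$. The other colors form an independent Poisson process with $\delta\mu/2$ points on average, which must miss $S$. Therefore

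$$\Pr(|S|>s)\le\binom{2r}re^{-\delta\mu s/2}.$$

Except with probability $e^{-h-2}$, this gives

$$\mu|S|\le2(r\log4+h+2)/\delta\le C_2h\alpha/\delta^2.$$

*Passing to the integral.* Suppose $\langle(Q+G_Y)p,p\rangle\le1$. By eq.(14), $|p'|\le2\sqrt{\mu t}$ on $Y^\circ$. Equations (14) and (15) then show that $v_{Q+G_Y}\le9r^2t$ off $B\cup S$.

Apply Lemma 2 to a copy of $\Pi_1$ inside $Z$, with $\kappa=8(h+2+\log\mu)$. Except with probability $e^{-h-2}$, it gives the required inequality for $\omega=\omega_0\cup Y\cup Z$.

The two failure probabilities sum to less than $e^{-h}/2$. Since $\omega_0\in\mathcal F'$, some outcome with $\omega\in\mathcal F$ satisfies both conclusions. ■

### D Proof of Lemma 4

Put $\lambda'=\lambda e^{-h/100}$, $t=2/\lambda$, and $M=3\gamma h$, with γ as in eq.(8). Take $b=\max(8,120C_1C_2)$. For large μ we have $2\ell\le M\le\log\mu$, and hence $C_1M\log M\le h/4$.

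Let $B=\{v_{G_{\Pi_\alpha}+\lambda'I}>t\}$, and let $P_0$ be the spectral projection of $G_{\Pi_\alpha}$ for $[0,\lambda]$. Then

$$v_{G_{\Pi_\alpha}+\lambda'I}(x)\le\frac1\lambda+\frac{\|P_0\psi_x\|^2}{\mu\lambda'}.$$

Since $\int\|P_0\psi_x\|^2dx=\operatorname{rank}P_0$, Markov's inequality gives $E|B|\le e^{h/100}N(\alpha,\lambda)\le e^{-h/2}$. By translation invariance, the set in Lemma 1 satisfies

$$\Pr(0\in\tilde B)=E|\tilde B|\le e^{-h/4}<3/4.$$

Consider the decreasing family

$$\mathcal F=\{\omega:\lambda'v_{G_\omega+\lambda'I}(0)>e^{-2M}\}.$$

Suppose $\Pr(\Pi_{\alpha+3\delta}\in\mathcal F)\ge e^{-3h}$. Apply Lemma 3 with $3h$ and $\lambda'$ in place of $h$ and λ, and choose a realization with $0\notin\tilde B$. For the resulting $\omega\in\mathcal F$, there is a function $p$ with

$$\langle(G_\omega+\lambda'I)p,p\rangle=\lambda',\qquad|p(0)|^2>e^{-2M}\mu.$$

We have $\|p\|\le1$ and $\mu|S|\le M$. Since $h\ge\ell^3$ and $M=O(h/\ell)$, we also have, for large μ,

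$$\|p\|^2_{(B\cup S)^c}\le e^{O(\ell)}e^{-h/100}\le e^{-2C_1M}.$$

This contradicts Lemma 1.

Consequently, for $\omega=\Pi_{\alpha+3\delta}$, the set $B'=\{\lambda'v_{G_\omega+\lambda'I}>e^{-2M}\}$ satisfies $E|B'|\le e^{-3h}$. Add an independent $\Pi_1$ and apply Lemma 2 on the complement of $B'$, with $\kappa=\log^2\mu$. Except with probability $\mu e^{-\kappa/8}$, every unit vector with $\langle G_{\omega\cup\Pi_1}p,p\rangle\le\lambda'$ satisfies

$$\|p\|^2_{(B')^c}\le2\lambda'+2\kappa e^{-2M}\le1/2.$$

For an orthonormal family in $H$, the sum of the quantities $\|p\|_{B'}^2$ is at most $\mu|B'|$. Hence at most $2\mu|B'|$ eigenvalues lie in $[0,\lambda']$. It follows that

$$N(\alpha+4\delta,\lambda')\le2e^{-3h}+\mu e^{-\kappa/8}\le e^{-2h}.\qquad■$$

### E Proof of Lemma 5

Among the first $41\mu$ inputs, choose a set $Y^\circ$ of μ points whose sampling matrix has the largest absolute determinant. By Cramer's rule, the other $40\mu$ points lie in

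$$F=\Big\{x:|p(x)|\le\sum_{z\in Y^\circ}|p(z)|\ \text{ for all }p\in H\Big\}.$$

A union bound over the choice of $Y^\circ$ gives $\Pr(|F|\le\beta)\le2^{41\mu}\beta^{40\mu}$.

If the smallest eigenvalue is at most λ, a corresponding unit eigenvector satisfies $|p|\le\mu\sqrt\lambda$ on $F$. Equation (6) then forces $|F|\le2C_0\lambda^{1/(2\mu)}$. Substituting this value of β proves the lemma. ■

### F Proof of Lemma 6

The upper bound on $D$ is Hadamard's inequality. Let $k$ be the $(j+1)$-st frequency, and form $r_k$ and $\rho_k$ with respect to the first $j$ frequencies. After multiplication by a power of $e^{ix}$, the residual $r_k$ is a monic polynomial in $e^{ix}$. As in Szegő's extremal problem, Jensen's formula gives

$$\int\log|r_k|\ge0.\tag{16}$$

For $m=j$, adding both $k$ and an input $x$ multiplies the determinant of the square sampling matrix by $r_k(x)$. Hence $D(j,j)\ge0$ by induction, and $D(j,m)\ge0$ by monotonicity.

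Let $m>j$. The geometric mean $\exp E\int\log(\cdot)$ is superadditive on non-negative functions. Apply this to $(1+v_m)+|r_k|^2/\rho_k$, and use eqs.(3) and (16):

$$e^{g(j+1,m)}\ge e^{g(j,m)}+e^{D(j,m)-D(j+1,m)}.$$

Dividing by the left side gives

$$e^{D(j,m)-D(j+1,m+1)}\le1-e^{g(j,m)-g(j+1,m)}\le g(j+1,m)-g(j,m).\qquad■$$
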